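# Quadratic projective mappings for geometric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint dissolving methods access a constraint set through a projective mapping, that is, a positive semidefinite matrix field whose null space is spanned by the normal cone. Complementarity, sparsity and low-rank sets have such mappings of degree two, the least possible degree of a nonconstant one. We ask which other sets have this property. We show that a proper cone has it if and only if it is symmetric, and we classify all closed convex sets that have it. The same classification holds, without assuming convexity, for closed sets with interior points whose closed convex hull contains no line. The main step is a rigidity theorem: a proper cone is homogeneous if and only if some nondegenerate nonnegative biquadratic form vanishes on its complementarity set. The form need not be a sum of squares.

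**Keywords.** Geometric constraints · Constraint dissolving methods · Projective mappings · Homogeneous cones · Biquadratic forms

**AMS subject classifications.** 49J52, 52A20, 90C26, 17C20

## 1. Introduction

Constraint dissolving methods address the problem
$$\min f(x)\quad\text{s.t.}\quad G(x)=0,\ x\in D, \tag{P}$$
where $D\subset\mathbb R^n$ is closed. They minimize $f(\mathcal A(x))+\frac\beta2\|G(x)\|^2$ over $D$, with
$$\mathcal A(x)=x-\mathcal Q(x)\nabla G(x)^T\big(\nabla G(x)\mathcal Q(x)\nabla G(x)^T+\alpha\|G(x)\|^2I\big)^{-1}G(x).$$
The set $D$ enters $\mathcal A$ only through the *projective mapping* $\mathcal Q$, which is evaluated and differentiated in every iteration. Such mappings were introduced for convex sets by Xiao, Tang, Wang and Toh [21]. Jia, Lerch, Streif and Schaller [10] use them for nonconvex sets; see also [9, 13].

For complementarity and sparsity constraints, [10] takes $\mathcal Q(x)=c\operatorname{diag}(x_1^2,\dots,x_n^2)$. For low-rank constraints, the mapping $\mathcal Q(X)[Y]=XX^TY+YX^TX$ has the required null space. Both are quadratic. Since $\mathcal Q$ must be positive semidefinite on the whole space, no nonconstant polynomial choice has lower degree. This raises the question of *which sets have a quadratic projective mapping*.

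The works above construct projective mappings set by set, and we know of no classification. Two other lines of research are close to the question.

The first concerns diffusion matrices that are tangent to the boundary of a domain and positive semidefinite only on that domain. Affine matrices have been studied on polyhedral and quadratic domains [19], on symmetric cones [6] and on compact sets [11]. For quadratic matrices, Bakry, Orevkov and Zani [2] classify the bounded planar models, and Larsson and Pulido [12] treat balls and spheres.

The second concerns *bilinear* forms vanishing on the complementarity set of a cone [8, 17]. These correspond to infinitesimal automorphisms of the cone. Hence, if the form $s^T\mathcal Q(x)s$ is a sum of squares, each square yields a symmetry. Nonnegative biquadratic forms need not be sums of squares [5], however, even when they come from projective mappings (Section 4.3). A quadratic projective mapping therefore provides no evident transitive group.

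Our contributions are the following.

1. A proper cone is homogeneous if and only if a nondegenerate nonnegative biquadratic form vanishes on its complementarity set (Theorem 3.8).
2. Let $D$ be closed and possibly nonconvex, with a closed convex hull that is full-dimensional and contains no line. If $D$ has a quadratic projective mapping with $\det\mathcal Q\not\equiv0$, then this hull is affinely homogeneous (Theorem 4.1).
3. The closed convex sets with a quadratic projective mapping are the symmetric cones, their parabolic extensions such as $\{(X,Y)\mid X\succeq YY^T\}$, and products of these with subspaces (Theorem 4.2).

The proof starts from Calderón's theorem [4] that $s^T\mathcal Q(x)s$ is a sum of squares when $x$ is restricted to a plane. This lets us move a line through the cone without changing the restriction of the boundary equations to that line. From this we recover the recursive description of homogeneous cones due to Vinberg [20] and Rothaus [16].

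Section 2 collects definitions and known results. Section 3 treats cones, and Section 4 treats general constraint sets. Section 5 concludes.

## 2. Preliminaries

We write $\mathcal N_D$ and $\mathcal N_D^{\lim}$ for the regular and the limiting normal cone [15]. The following definition is that of [10].

**Definition 2.1.** A continuously differentiable $\mathcal Q:\mathbb R^n\to\mathbb S^n$ is a *projective mapping* for $D$ if $\mathcal Q(x)\succeq0$ for all $x\in\mathbb R^n$ and
$$\operatorname{Null}\mathcal Q(x)=\operatorname{Span}\mathcal N_D^{\lim}(x)\qquad\forall x\in D.$$
We call it *quadratic* if its entries are polynomials of degree at most two.

Under an affine change of coordinates, $\mathcal Q$ transforms by congruence, and these properties are preserved.

### 2.1. Cones and Jordan algebras

A cone $K$ is *proper* if it is closed, convex and pointed and has interior points. Its dual is denoted by $K^*$. It is *homogeneous* if its linear automorphisms act transitively on $\operatorname{int}K$, and *symmetric* if it is also self-dual for some inner product. A closed convex set is *affinely homogeneous* if its affine automorphisms act transitively on its interior.

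For $x\in\operatorname{int}K$ we use the norm
$$\|y\|_x:=\inf\{\lambda>0\mid \lambda x\pm y\in K\}.$$
It is continuous in $(x,y)$ and invariant under automorphisms of $K$. Moreover, $\|y\|_{x+x'}\le\|y\|_x$ for $x'\in K$. If a group of automorphisms has an open orbit in $\operatorname{int}K$, this orbit contains a $\|\cdot\|_x$-ball of fixed radius around each of its points $x$. It is therefore closed in $\operatorname{int}K$. Thus *an open orbit is all of $\operatorname{int}K$*.

Symmetric cones are the cones of squares $\mathcal J_+$ of Euclidean Jordan algebras $(\mathcal J,\circ)$ with unit $\mathbf 1$; see [7]. For $z\in\mathcal J_+$, the Peirce decomposition gives
$$\operatorname{Span}\mathcal N_{\mathcal J_+}(z)=\{\xi\mid z\circ\xi=0\}. \tag{2.1}$$
If $z\ne0$, every element of this space has a zero eigenvalue.

A *representation* of $\mathcal J$ is a linear map $\phi:\mathcal J\to\mathbb S^k$, $k\ge0$, with $\phi(\mathbf 1)=I$ and $\phi(\xi^2)=\phi(\xi)^2$. Borrowing Satake's term for the complex analogues [18], we call
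$$\{(x,u)\in\mathcal J\times\mathbb R^k\mid x-b(u)\in\mathcal J_+\},\qquad \langle b(u),\xi\rangle:=u^T\phi(\xi)u, \tag{2.2}$$
a *quasi-symmetric set*.

### 2.2. Results used without proof

- **(R1)** A nonnegative biquadratic form on $\mathbb R^2\times\mathbb R^n$ is a sum of squares of bilinear forms [4].
- **(R2)** Let $\mathcal W:[0,1]\times\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graph, nonempty convex values and linear growth. Then $\dot y\in\mathcal W(\theta,y)$ has an absolutely continuous solution on $[0,1]$ for every initial value [1, Ch. 2].
- **(R3)** An irreducible real polynomial changes sign if and only if its real zero set has dimension $n-1$, and if and only if it has a *regular zero*, that is, a real zero with nonzero gradient [3, Thm. 4.5.1]. Common zeros of coprime polynomials have dimension at most $n-2$. In particular, an irreducible polynomial divides every polynomial that vanishes on a nonempty open piece of its regular zeros.
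- **(R4)** Two tuples of real symmetric matrices of the same size are simultaneously orthogonally similar if all corresponding products have equal traces [14].
- **(R5)** An affinely homogeneous closed convex set that has interior points and contains no line is affinely isomorphic to $\{(x,u)\mid x-b(u)\in K\}$. Here $K$ is a proper cone, and $b$ is a homogeneous quadratic map with $b(u)\in K\setminus\{0\}$ for $u\ne0$ [20, Ch. II].

## 3. Quadratic mappings on convex cones

In this section, $K\subset\mathbb R^n$ is a proper cone. We work with a weaker notion than Definition 2.1.

**Definition 3.1.** Let the entries of $\mathcal Q:\mathbb R^n\to\mathbb S^n$ be quadratic forms, and put $B(x,s):=s^T\mathcal Q(x)s$. We call $\mathcal Q$ *admissible* for $K$ if

- (a) $B\ge0$ on $\mathbb R^n\times\mathbb R^n$,
- (b) $B(x,s)=0$ whenever $x\in K$, $s\in K^*$ and $\langle x,s\rangle=0$,
- (c) $\det\mathcal Q\not\equiv0$.

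A nonnegative biquadratic form is a positive semidefinite quadratic form in each argument. Hence
$$B(x,s)=0\quad\Longrightarrow\quad B(x+x',s)=B(x',s),\quad B(x,s+s')=B(x,s')\qquad\forall x',s'. \tag{3.1}$$
In Sections 3.1–3.3, $\mathcal Q$ is admissible for $K$. The letter $c$ denotes positive constants.

### 3.1. Invariant forms

An *invariant form* is an irreducible homogeneous polynomial $P$ that changes sign and divides all entries of $\mathcal Q\nabla P$. This divisibility is the boundary equation of [2]. Global semidefiniteness adds part (d) below.

**Lemma 3.2.**

- (a) Up to scalars, there are finitely many invariant forms $P_1,\dots,P_r$, and each divides $\det\mathcal Q$.
- (b) If $\mathcal Q$ annihilates the normals of a smooth hypersurface $W$, then a nonempty open piece of $W$ consists of regular zeros of some $P_j$.
- (c) After reordering, there is $m\le r$ such that $\Pi:=P_1\cdots P_m$ vanishes on $\partial K$ and the following holds. For each $j\le m$ there is $x_0\in\partial K$ at which $P_j$ is the only vanishing invariant form and $\nabla P_j(x_0)\in\pm K^*\setminus\{0\}$.
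- (d) There are matrices $A_i$ and constants $\gamma_{ij}$ such that, on $\mathbb R^n$,
$$\mathcal Q(x)=\mathcal Q_0(x)+\sum_iA_ixx^TA_i^T,\qquad \mathcal Q_0\succeq0,\qquad \mathcal Q_0\nabla P_j=0,\qquad \langle\nabla P_j(x),A_ix\rangle=\gamma_{ij}P_j(x).$$

*Proof.* The determinant of $\mathcal Q$ vanishes at the regular zeros of an invariant form, so (R3) gives (a).

Outside a set of dimension at most $n-2$, a zero of $\det\mathcal Q$ is a zero of exactly one irreducible factor and is regular for it. Both $W$ and $\partial K$ are topological hypersurfaces on which $\det\mathcal Q=0$. By invariance of domain, near each point of a dense subset they coincide with the regular zero set of one factor $P$. There $\nabla P$ spans the normal line, so $\mathcal Q\nabla P=0$. Thus $P$ is invariant by (R3). This gives (b) and (c).

For $j\ne k$, the form $\nabla P_j^T\mathcal Q\nabla P_k$ is divisible by $P_jP_k$. The same holds for $j=k$, since the form is then nonnegative while $P_j$ changes sign at each regular zero. By degree, the quotients are constants.

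Let $N$ have the columns $\nabla P_j/P_j$. Then $\Gamma:=N^T\mathcal QN$ is constant and $\mathcal QN$ is linear in $x$. Let $A_ix$ be the columns of $\mathcal QN(\Gamma^\dagger)^{1/2}$. The Schur complement $\mathcal Q_0:=\mathcal Q-\mathcal QN\Gamma^\dagger N^T\mathcal Q$ is positive semidefinite, satisfies $\mathcal Q_0N=0$, and $N^TA_ix$ is constant. This proves (d) where $N$ is defined, and everywhere by continuity. ∎

We call $P_1,\dots,P_m$ the *boundary forms*.

### 3.2. Transport of lines

If no $P_j$ vanishes at $x\in\operatorname{int}K$, define
$$\pi(x,y):=\left(\frac{P_j(x+\tau y)}{P_j(x)}\right)_{j=1}^r\in\mathbb R[\tau]^r,\qquad \Sigma(x):=\{\pi(x,y)\mid\|y\|_x=1\}.$$
The compact set $\Sigma(x)$ records how the invariant forms restrict to the lines through $x$.

**Proposition 3.3.** No invariant form vanishes on $\operatorname{int}K$, and $\Sigma(x)$ does not depend on $x\in\operatorname{int}K$.

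*Proof.* Put $\Omega:=\{x\in\operatorname{int}K\mid\det\mathcal Q(x)\ne0\}$, and let $x:[0,1]\to\Omega$ be a $C^1$ path. Write $\dot x=\mathcal Q(x)\sigma$, and set
$$\kappa:=\max_\theta B(x(\theta),\sigma(\theta)),\qquad g_j:=\langle\nabla P_j(x),\dot x\rangle/P_j(x).$$
Let $\mathcal W(\theta,y)$ be the set of all $w$ such that, for all $\tau\in\mathbb R$, $s\in\mathbb R^n$ and $j\le r$,
$$\langle s,\dot x+\tau w\rangle^2\le\kappa B(x+\tau y,s),\qquad \langle\nabla P_j(x+\tau y),\dot x+\tau w\rangle=g_jP_j(x+\tau y). \tag{3.2}$$
This mapping has closed graph and convex values. Letting $\tau\to\infty$ shows $\|w\|\le c\|y\|$.

To see that its values are nonempty, apply (R1) to $\mathcal Q_0(x+\tau y)$ and append the columns $A_i(x+\tau y)$ to the resulting factor. By Lemma 3.2(d), we obtain matrices $E_0,E_1$ and vectors $\gamma_j$, all independent of $\tau$, with
$$\mathcal Q(x+\tau y)=(E_0+\tau E_1)(E_0+\tau E_1)^T,\qquad (E_0+\tau E_1)^T\nabla P_j(x+\tau y)=P_j(x+\tau y)\gamma_j.$$
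Put $\omega:=E_0^T\sigma$ and $w:=E_1\omega$. Then $\dot x+\tau w=(E_0+\tau E_1)\omega$ and $\|\omega\|^2\le\kappa$, which gives the inequality in (3.2). The equation holds with the factor $\langle\gamma_j,\omega\rangle$, and $\tau=0$ identifies this factor as $g_j$.

By (R2), every initial vector extends to a solution $y(\theta)$ of $\dot y\in\mathcal W(\theta,y)$. The equation in (3.2) shows that $\pi(x(\theta),y(\theta))$ is constant.

We claim that $\|y(\theta)\|_{x(\theta)}$ is constant as well. Fix $\tau$, and put $z:=x+\tau y$ and
$$\delta:=\min\{\langle s,z\rangle\mid s\in K^*,\ \|s\|=1\}.$$
If $\delta>0$ and $s$ attains the minimum, then $z-\delta s$ lies in $K$ and is orthogonal to $s$. Hence $B(z,s)=\delta^2B(s,s)$ by (3.1). Now (3.2) gives $|\dot\delta|=|\langle s,\dot z\rangle|\le c\delta$ almost everywhere on $\{\delta>0\}$. So $z(\theta)\in\operatorname{int}K$ holds for all $\theta$ or for none, which proves the claim.

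Reversing paths, we see that $\Sigma$ is constant on each component of $\Omega$. There are finitely many components, since they are components of the semialgebraic set $\{\det\mathcal Q\ne0\}$. With $d:=\max_j\deg P_j$, we get
$$|P_j(x+y)|\le c\,(1+\|y\|_x)^d\,|P_j(x)|\qquad\forall y\in\mathbb R^n. \tag{3.3}$$
This holds for $x\in\Omega$, and by continuity for all $x\in\operatorname{int}K$. An interior zero would therefore force $P_j\equiv0$.

Finally, $\Sigma$ is continuous on $\operatorname{int}K$ in the Hausdorff metric and takes finitely many values on a dense subset. It is thus constant. ∎

We normalize $P_j>0$ on $\operatorname{int}K$, and set $F:=-\log|\Pi|$ and $H:=\nabla^2F$.

**Corollary 3.4.** There is $c>0$ with $y^TH(x)y\ge c\|y\|_x^2$ for all $x\in\operatorname{int}K$ and $y\in\mathbb R^n$.

*Proof.* Choose $s$ with $\langle s,x\rangle\ge2\|x\|$ on $K$. The function $F(x)+\langle s,x\rangle-\sqrt{1+\|x\|^2}$ has a minimizer in $\operatorname{int}K$, and $H\succ0$ there. Since $y^TH(x)y$ is determined by $\pi(x,y)$, Proposition 3.3 transfers the estimate from this point to all others. ∎

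### 3.3. A normal form

Fix any boundary form, and label it $p=P_1$.

**Lemma 3.5.** There is $y\in K\setminus\{0\}$ such that $p$ is affine along $y$, the derivative $q:=\partial_yp$ is positive on $\operatorname{int}K$, and $q,P_2,\dots,P_r$ are constant along the subspace $L:=(K^*\cap y^\perp)^\perp$.

*Proof.* Take $x_0$ from Lemma 3.2(c) and $e\in\operatorname{int}K$. Then $\|\varepsilon e\|_{x_0+\varepsilon e}=1$, and
$$\pi(x_0+\varepsilon e,\varepsilon e)\to(1+\tau,1,\dots,1)\qquad\text{as }\varepsilon\downarrow0.$$
By Proposition 3.3 and compactness, this limit equals $\pi(e,y)$ for some $y\neq0$. The ray $e+\mathbb R_+y$ meets no zero of $\Pi$, so $y\in K$.

For $x\in\mathbb R^n$ and $\tau\ge0$, estimate (3.3) gives
$$|P_j(x+\tau y)|\le c\,(1+\|x-e\|_e)^dP_j(e+\tau y).$$
Hence $p$ is affine along $y$, and the other forms are constant along $y$. For $x\in\operatorname{int}K$, we may exchange $x$ and $e$, which yields $q(x)>0$.

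The space $L$ is the lineality space of $T:=\overline{K+\mathbb Ry}$, and $\operatorname{int}T=\operatorname{int}K+\mathbb Ry$. Let $x\in\operatorname{int}K$ and $v\in L$. For each $\lambda>0$, we have $x\pm\lambda v+\tau y\in K$ for large $\tau$. Thus $\|v\|_{x+\tau y}\to0$ as $\tau\to\infty$. Applying (3.3) at $x+\tau y$ and passing to the limit gives
$$|q(x+v)|\le c\,q(x),\qquad |P_j(x+v)|\le c\,P_j(x)\quad(j\ge2),$$
with $c$ independent of $v$. Bounded polynomials on $L$ are constant. ∎

**Proposition 3.6.** There are linear coordinates $(t,u,z)\in\mathbb R\times U\times V$ with $y=(1,0,0)$ and $L=\{z=0\}$ such that
$$\operatorname{int}K=\{(t,u,z)\mid z\in\operatorname{int}K_1,\ t>u^TM(z)^{-1}u\},\qquad p=q(z)\big(t-u^TM(z)^{-1}u\big).$$
Here $K_1\subset V$ is a proper cone, and $M$ is a linear symmetric matrix pencil that is positive definite on $\operatorname{int}K_1$.

*Proof.* Choose any coordinates with $y=(1,0,0)$ and $L=\{z=0\}$, and write $T=L\times K_1$. By Lemma 3.5,
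$$p=q(z)\,\ell,\qquad \ell:=t-h(u,z),$$
where $h$ is rational, homogeneous of degree one and polynomial in $u$. For $z\in\operatorname{int}K_1$, the line $\mathbb R\times\{(u,z)\}$ meets $\operatorname{int}K$ in a half-line. Only the boundary form $p$ can vanish at its endpoint. Hence $\operatorname{int}K=\{z\in\operatorname{int}K_1,\ \ell>0\}$, and $h$ is convex.

Moreover, $F=-\log|\ell|+F_1(z)$ for a function $F_1$. For $v=(v_t,v_u,v_z)$ and $v':=(v_u,v_z)$, this gives
$$v^THv=\frac{\langle\nabla\ell,v\rangle^2}{\ell^2}+\frac{v'^T\nabla^2h\,v'}{\ell}+v_z^T\nabla^2F_1\,v_z. \tag{3.4}$$
We have $\|v\|_x\ge\|v_z\|_z$, where the second norm refers to $K_1$. Letting $t\to\infty$ in Corollary 3.4 therefore shows $\nabla^2F_1\succ0$ on $\operatorname{int}K_1$.

*Step 1: $h$ is quadratic in $u$.* Let $v=(0,v_u,0)$ and $x=(t,0,z)$ with $t\to\infty$. By (3.4) and Corollary 3.4, $\|v\|_x\le ct^{-1/2}$. This means $h(\pm t^{1/2}v_u/c,z)\le t$. So the convex polynomial $h(\cdot,z)$ has degree at most two. Its quadratic part is positive definite, since $K$ contains no line. Thus
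$$h(u,z)=(u-a(z))^TM(z)^{-1}(u-a(z))+h_0(z)$$
with rational $a$, $h_0$ and $M\succ0$.

*Step 2: the Schur complement $S:=h_{zz}-h_{zu}h_{uu}^{-1}h_{uz}\succeq0$ vanishes.* Suppose it does not. On some open set of points $(u,z)$, we can then choose smooth $\mu>0$ and $v_z\ne0$ with $Sv_z=\mu\nabla^2F_1v_z$. Put $v_u:=-h_{uu}^{-1}h_{uz}v_z$, and determine $v_t$ by $\langle\nabla\ell,v\rangle=0$. By (3.4), $Hv=0$ on the hypersurface
$$W:=\{t=h(u,z)-\mu(u,z)\},$$
which lies outside $K$ and on which $\Pi\ne0$.

For $x\in W$, let $\nu:=\nabla^3F(x)[v,v,\cdot]$. Differentiating $v^THv=0$ along $W$ and using $Hv=0$ shows that $\nu$ is normal to $W$. By (3.4),
$$\langle\nu,y\rangle=-v_z^TSv_z/\mu^2\ne0.$$

We show that $\mathcal Q(x)\nu=0$. Let $B_0$ be the biquadratic form of $\mathcal Q_0$, and put
$$s_\lambda:=\nabla F(x+\lambda v)=s_0+\tfrac12\lambda^2\nu+O(\lambda^3).$$
Lemma 3.2(d) gives $B_0(x+\lambda v,s_\lambda)=0$ for small $\lambda$. Using (3.1) once in each argument,
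$$\lambda^2B_0(v,s_0)=B_0(x+\lambda v,s_0)=B_0(x+\lambda v,s_0-s_\lambda)=\tfrac14\lambda^4B_0(x,\nu)+O(\lambda^5).$$
Comparing coefficients yields $B_0(x,\nu)=0$. Next, $\langle\nabla F(x),A_ix\rangle$ is constant. Differentiating it twice in the direction $v$ gives $\langle\nu,A_ix\rangle=-2\langle Hv,A_iv\rangle=0$. Hence $\mathcal Q(x)\nu=0$.

By Lemma 3.2(b), a piece of $W$ consists of regular zeros of some $P_j$. We have $j\ne1$, since $p\ne0$ on $W$. We also have $\partial_yP_j\not\equiv0$, since $\langle\nu,y\rangle\ne0$. This contradicts Lemma 3.5.

*Step 3: conclusion.* For each $\eta\in U$, consider
$$z\mapsto\min_u\{h(u,z)-2\eta^Tu\}=h_0(z)-2\eta^Ta(z)-\eta^TM(z)\eta.$$
Its Hessian is $S$ evaluated at the minimizer, hence zero. Being homogeneous of degree one, the function is linear. So $h_0$, $a$ and $M$ are linear. The coordinates $(t-h_0(z),u-a(z),z)$ have the asserted properties. ∎

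Define $b(\eta)\in V$ by $\langle b(\eta),z\rangle=\eta^TM(z)\eta$, and put
$$x(\eta,z):=(\eta^TM(z)\eta,\,M(z)\eta,\,z),\qquad s(\eta):=(1,\,-2\eta,\,b(\eta)). \tag{3.5}$$
For $z\in\operatorname{int}K_1$, the points $x(\eta,z)$ parametrize the part $\{\ell=0\}$ of $\partial K$. At these points, $\nabla\ell=s(\eta)\in K^*$ and $\langle x(\eta,z),s(\eta)\rangle=0$.

### 3.4. Homogeneity and symmetry

The next lemma lifts automorphisms from $K_1$ to $K$.

**Lemma 3.7.** Let $A$ have real spectrum. Suppose that $e^{\theta A}K_1=K_1$ and $\det M(e^{\theta A}z)=e^{\chi\theta}\det M(z)$ for all $\theta$ and $z$, with a constant $\chi$. Then there is a matrix $R$ with real spectrum such that
$$M(Az)=RM(z)+M(z)R^T\qquad\forall z\in V. \tag{3.6}$$

*Proof.* Fix $z_0\in\operatorname{int}K_1$, and write $M_\theta:=M\circ e^{\theta A}$. The symmetric matrices
$$M_\theta(z_0)^{-1/2}M_\theta(z)M_\theta(z_0)^{-1/2},\qquad z\in V,$$
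have characteristic polynomials independent of $\theta$. The trace of any product of them is therefore bounded in $\theta\in\mathbb R$.

This trace equals that of the corresponding product of the matrices $M_\theta(z_0)^{-1}M_\theta(z)$. By Cramer's rule, it is a finite linear combination of functions $\theta^ke^{\lambda\theta}$ with real $\lambda$. Being bounded, it is constant. By (R4), $M_\theta=R_\theta MR_\theta^T$ for some invertible $R_\theta$.

All such pairs $(\theta,R_\theta)$ form a closed subgroup of $\mathbb R\times GL(U)$ that projects onto $\mathbb R$. Its Lie algebra thus contains an element $(1,R)$, which satisfies (3.6).

Let $R_{\rm e}$ be the elliptic part in the real Jordan decomposition of $R$. It is semisimple, has imaginary spectrum and commutes with $R$, and $R-R_{\rm e}$ has real spectrum. Since $A$ has real spectrum, the operator $N\mapsto RN+NR^T-N\circ A$ on pencils has the elliptic part $N\mapsto R_{\rm e}N+NR_{\rm e}^T$. The elliptic part of an operator vanishes on the kernel of that operator. Hence $R-R_{\rm e}$ also satisfies (3.6). ∎

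**Theorem 3.8.** A proper cone has an admissible mapping if and only if it is homogeneous. Moreover, for each admissible $\mathcal Q$, the automorphisms of $K$ that multiply every invariant form by a constant act transitively on $\operatorname{int}K$.

*Proof.* If $K$ is homogeneous, then $\sum_iA_ixx^TA_i^T$ is admissible for any basis $(A_i)$ of the Lie algebra of its automorphism group.

Let $\mathcal Q$ be admissible. Call a matrix *good* if it has real spectrum and its flow preserves $K$ and multiplies every invariant form by constants. We prove by induction on $n$ that, for some $e\in\operatorname{int}K$, the vectors $Ae$ with $A$ good span $\mathbb R^n$. This gives an open orbit, and hence the theorem. The case $n\le1$ is trivial.

Use the coordinates of Proposition 3.6. The scalings $(t,u,z)\mapsto(\lambda^2t,\lambda u,z)$ and the shears
$$(t,u,z)\mapsto(t+2\eta^Tu+\eta^TM(z)\eta,\ u+M(z)\eta,\ z)$$
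fix $z$ and multiply $\ell$ by constants. After changing coordinates by a shear, we may assume that $\mathcal Q$ is nonsingular at some point $(t,0,z)$.

Define $\mathcal Q_1$ on $V$ by the biquadratic form
$$B_1(z,\xi):=B\big((0,0,z),(0,0,\xi)\big).$$
It satisfies Definition 3.1(a) and (b) for $K_1$. We have $B(y,(0,0,\xi))=0$ for $\xi\in K_1^*$, and hence for all $\xi$. By (3.1), $B_1(z,\xi)=B((t,0,z),(0,0,\xi))$ for all $t$, so (c) holds as well. Thus $\mathcal Q_1$ is admissible for $K_1$. The forms $P_2,\dots,P_r$ depend only on $z$ and are invariant for $\mathcal Q_1$.

Every irreducible factor $P$ of $\det M$ is also invariant for $\mathcal Q_1$. Indeed, $P$ has a real zero on each line parallel to a fixed $z_0\in\operatorname{int}K_1$, so it has regular zeros by (R3). On an open piece of these, choose a smooth $\eta\ne0$ with $M(z)\eta=0$. Differentiating $\eta^TM(z)\eta=0$ shows that $b(\eta)$ is normal to this piece, and $b(\eta)\neq0$ because $M(z_0)\succ0$.

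The polynomial $B(x(\eta,z),s(\eta))$ vanishes for all $\eta\in U$ and $z\in\operatorname{int}K_1$, and hence identically. When $M(z)\eta=0$, it follows that $B((0,0,z),s(\lambda\eta))=0$ for all $\lambda$. Letting $\lambda\to\infty$ gives $B_1(z,b(\eta))=0$. So $P$ is invariant by (R3).

By induction, there are good matrices $A$ for $\mathcal Q_1$ whose values at some $z_0\in\operatorname{int}K_1$ span $V$. Lemma 3.7 applies to each of them. The lifted map $(t,u,z)\mapsto(0,Ru,Az)$ has real spectrum, and its flow preserves $\ell$.

The flows of these lifts, the scalings and the shears preserve $K$, and they multiply $P_2,\dots,P_r$ by constants. They preserve $\{\ell=0\}$, so by (R3) they multiply $p$ by constants too. Their generators are thus good. At $(1,0,z_0)$, these generators take the values
$$(0,0,Az_0),\qquad(2,0,0),\qquad(0,M(z_0)\eta,0),$$
which span $\mathbb R^n$. ∎

The exact null space condition of Definition 2.1 forces more.

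**Theorem 3.9.** A proper cone with a quadratic projective mapping is symmetric.

*Proof.* We have $\mathcal Q(0)=0$. Since $\mathcal Q\succeq0$, its linear part vanishes too, so $\mathcal Q$ is admissible. Fix $e\in\operatorname{int}K$. As in Koecher's construction of the Jordan product (see [7]), consider
$$A_v:=H(e)^{-1}\nabla^3F(e)[v],\qquad v\in\mathbb R^n.$$
We show that the flow of $A_v$ preserves $K$.

Fix a boundary form $p$, and use the notation of Section 3.3. By Definition 2.1, $\mathcal Q(y)$ has range $L$. The local flows of the vector fields $\mathcal Q(\cdot)s$ multiply each $P_j$ by nonvanishing analytic functions, so they preserve orders of vanishing. Their time-one maps, for small $s\in L$, carry $y$ through a manifold $Y$ of dimension $\dim L$.

A form of degree $k$ vanishes at $y'$ to order at least $k-i$ exactly when it has degree at most $i$ along $y'$. Hence $p$ is affine and $P_2,\dots,P_r$ are constant along every $y'\in Y$. For $y'\in Y$ near $y$ and $e'$ near $e$, put $\rho:=\partial_{y'}p(e')>0$. Since $\nabla p$ is affine along $y'$,
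$$H(e')y'=\frac{\rho\,\nabla p(e')}{p(e')^2}-\frac{\nabla^2p(e')y'}{p(e')}=\frac{\rho}{p(e')^2}\,\nabla p\Big(e'-\frac{p(e')}{\rho}\,y'\Big).$$
The last argument lies on $\{\ell=0\}$. By (3.5), $H(e')y'$ belongs to the manifold
$$Z:=\{\lambda s(\eta)\mid\lambda>0,\ \eta\in U\}\subset K^*.$$

Since $\dim Z=\dim L=\dim Y$, the vectors $H(e)y'$ fill an open subset of $Z$. Differentiating with respect to $e'$ shows that $A_v^Ts$ is tangent to $Z$ at every $s$ in this subset.

The linear function $\langle x(\eta,z),\cdot\rangle$ is nonnegative on $Z$ and vanishes at $s(\eta)$. It therefore annihilates the tangent space of $Z$ there. Consequently, $\langle\nabla p(x),A_vx\rangle=0$ on an open piece of the regular zeros of $p$. By (R3), the flow of $A_v$ multiplies $p$ by constants. This holds for every boundary form, so the flow preserves the component $\operatorname{int}K$ of $\{\Pi\ne0\}$.

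Each $A_v$ is self-adjoint for the inner product given by $H(e)$. Its flow thus also preserves the dual cone $K^\#$ for this inner product. For $x\in K\setminus\{0\}$, the function $\tau\mapsto F(e+\tau x)$ is strictly convex on $\mathbb R_+$, and its derivative tends to zero. Hence $x^TH(e)e=-\langle\nabla F(e),x\rangle>0$, which means $e\in\operatorname{int}K^\#$.

Finally, $A_ve=-2v$, because $H$ is homogeneous of degree $-2$. The orbit of $e$ under the group generated by these flows is therefore open. It equals both $\operatorname{int}K$ and $\operatorname{int}K^\#$. ∎

## 4. Quadratic projective mappings for general constraint sets

### 4.1. Nonconvex sets

We first pass from a closed set to the cone over its convex hull.

**Theorem 4.1.** Let $D\subset\mathbb R^n$ be closed, and suppose that $C:=\overline{\operatorname{conv}}\,D$ has interior points and contains no line. Let $\mathcal Q$ be a quadratic projective mapping for $D$.

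- (a) If $\det\mathcal Q\not\equiv0$, then $C$ is affinely homogeneous.
- (b) If $D$ has interior points, then $\det\mathcal Q\not\equiv0$ and $D=C$.

*Proof.* (a) Let $\widehat D$ be the closure of the cone over $\{1\}\times D$. It lies in a pointed closed convex cone, so $K:=\operatorname{conv}\widehat D$ is closed. Thus $K$ is the proper cone over $\{1\}\times C$.

Let $\widetilde{\mathcal Q}(t,x):=t^2\mathcal Q(x/t)$, extended polynomially to $t=0$, and put
$$B\big((t,x),(\tau,s)\big):=s^T\widetilde{\mathcal Q}(t,x)s+(t\tau+\langle x,s\rangle)^2.$$
This form satisfies Definition 3.1(a) and (c). By (3.1), it suffices to verify (b) for $(t,x)\in\widehat D$ orthogonal to $(\tau,s)\in K^*$.

Write $(t,x)=\lim t_k(1,x_k)$ with $t_k>0$ and $x_k\in D$. Let $x_k'$ minimize $\tau+\langle s,\cdot\rangle+t_k\|\cdot-x_k\|^2$ over $D$. Since $\tau+\langle s,\cdot\rangle\ge0$ on $D$,
$$t_k^2\|x_k'-x_k\|^2\le t_k(\tau+\langle s,x_k\rangle)\to0.$$
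Hence $t_kx_k'\to x$ and $s_k:=s+2t_k(x_k'-x_k)\to s$. Optimality gives $-s_k\in\mathcal N_D(x_k')$, so $\widetilde{\mathcal Q}(t_k,t_kx_k')s_k=0$. In the limit, $\widetilde{\mathcal Q}(t,x)s=0$.

Thus $B$ defines an admissible mapping for $K$, and the coordinate $t$ is an invariant form. We rescale the automorphisms from Theorem 3.8 so that they fix $t$. They then act affinely and transitively on $\operatorname{int}C$.

(b) The matrix $\mathcal Q$ is nonsingular on $\operatorname{int}D$. It is singular on $\partial D$, because every boundary point has a nonzero limiting normal. Outside a closed algebraic set $\Xi$ of dimension at most $n-2$, the zero set of $\det\mathcal Q$ is a smooth hypersurface. The set $\operatorname{int}C\setminus\Xi$ is connected.

Suppose that $D\ne C$. Then $\overline{\operatorname{int}D}$ has a boundary point in $\operatorname{int}C\setminus\Xi$. Near this point, each open side of the hypersurface lies in $D$ or is disjoint from $D$, and exactly one side lies in $D$. So $\mathcal Q$ annihilates the normals of the hypersurface there. Applying Lemma 3.2(b) to the cone over this piece yields an invariant form with a zero in $\operatorname{int}K$. This contradicts Proposition 3.3. ∎

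### 4.2. The classification

We can now answer the question of the introduction for two classes of sets.

**Theorem 4.2.** Let $D$ be nonempty and closed. Suppose that $D$ is convex, or that $D$ has interior points and $\overline{\operatorname{conv}}\,D$ contains no line. Then $D$ has a quadratic projective mapping if and only if it is affinely isomorphic to the product of a quasi-symmetric set and a vector space.

*Proof.* By Theorem 4.1(b), we may assume that $D$ is convex. In suitable coordinates, $D=\{0\}\times D_0\times\mathbb R^l$, where $D_0$ has interior points and contains no line. If $\mathcal Q$ is projective for $D$, the middle diagonal block of $\mathcal Q(0,\cdot,0)$ is projective for $D_0$. If $\mathcal Q$ is projective for $D_0$, then $\operatorname{diag}(0,\mathcal Q,I)$ is projective for $D$. So we may take $D=D_0$.

"$\Longrightarrow$" By Theorem 4.1 and (R5), we may write $D=\{(x,u)\mid x-b(u)\in K\}$. Define symmetric matrices $\phi(\xi)$ by $u^T\phi(\xi)u=\langle\xi,b(u)\rangle$. Then
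$$\mathcal N_D(x,u)=\{(\xi,-2\phi(\xi)u)\mid\xi\in\mathcal N_K(x-b(u))\}. \tag{4.1}$$
Hence the first diagonal block of $\mathcal Q(\cdot,0)$ is a quadratic projective mapping for $K$. By Theorem 3.9, $K=\mathcal J_+$ for a Euclidean Jordan algebra $\mathcal J$. Since $\phi(\mathbf 1)\succ0$, we may assume $\phi(\mathbf 1)=I$.

Suppose that $\phi(\xi)u=0$ with $u\ne0$. By (4.1), $(\xi,0)$ lies in the null space of $\mathcal Q$ at both points $(b(u),\pm u)$. The zero set of a nonnegative quadratic polynomial is affine, so the same holds at the midpoint $(b(u),0)$. Thus $\xi\in\operatorname{Span}\mathcal N_K(b(u))$. As $b(u)\ne0$, the element $\xi$ has a zero eigenvalue.

Applying this to $\xi-\lambda\mathbf 1$, we see that every eigenvalue of $\phi(\xi)$ is an eigenvalue of $\xi$. So $\phi$ maps each Jordan frame to orthogonal projections with sum $I$, and such projections have mutually orthogonal ranges. The spectral theorem now gives $\phi(\xi^2)=\phi(\xi)^2$.

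"$\Longleftarrow$" Let $D$ be given by (2.2), and let $b(u,\eta)$ be the polarization of $b$. Consider the affine vector fields
$$X_a(x,u):=\big(a\circ x,\ \tfrac12\phi(a)u\big),\qquad Y_\eta(x,u):=\big(2b(u,\eta),\ \eta\big).$$
Since $\phi$ is a representation, $b(u,\phi(a)u)=a\circ b(u)$. In the coordinates $(z,u)$ with $z=x-b(u)$, the fields therefore become $(a\circ z,\frac12\phi(a)u)$ and $(0,\eta)$. By (2.1) and (4.1), their common annihilator at $(x,u)\in D$ is $\operatorname{Span}\mathcal N_D(x,u)$. Hence
$$\mathcal Q:=\sum_aX_aX_a^T+\sum_\eta Y_\eta Y_\eta^T,$$
with $a$ and $\eta$ running through bases of $\mathcal J$ and $\mathbb R^k$, is a quadratic projective mapping. ∎

**Corollary 4.3.** A proper cone has a quadratic projective mapping if and only if it is symmetric. Every polynomial projective mapping of a nonsymmetric proper cone, or of a compact set with interior points in $\mathbb R^n$, $n\ge1$, has degree at least four.

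*Proof.* Combine Theorems 3.9 and 4.2. Quasi-symmetric sets of positive dimension are unbounded, and a polynomial matrix that is positive semidefinite on $\mathbb R^n$ has even degree. ∎

### 4.3. Examples

The bound in Corollary 4.3 is attained by $\operatorname{diag}(x_i^2(1-x_i)^2)$ on the unit box and by $(I-xx^T)^2$ on the unit ball. Theorem 4.1(a) covers the complementarity set, the nonnegative sparsity set and the positive semidefinite low-rank set of [10], with the quadratic mappings from the introduction. Their convex hulls are the orthant and the semidefinite cone.

The following examples show the role of three hypotheses.

- *Global semidefiniteness.* On the unit ball, $I-xx^T$ has the correct null spaces and is positive semidefinite, but it is not positive semidefinite outside the ball.
- *Nonvanishing determinant.* The unit sphere has the quadratic projective mapping $\|x\|^2I-xx^T$, although its convex hull is not affinely homogeneous.
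- *Absence of lines.* The nonconvex set $\{x\in\mathbb R^2\mid x_1x_2\ge0\}$ has interior points and the projective mapping $\operatorname{diag}(x_1^2,x_2^2)$.

Finally, a quadratic projective mapping need not be a sum of squares. By [12], some nonnegative biquadratic form on $\mathbb R^6\times\mathbb R^6$ vanishes on the diagonal and is not a sum of squares. Regard it as a form on $\mathbb R^7\times\mathbb R^7$ that ignores the axis coordinates of the second-order cone. It then vanishes on the complementarity set of that cone. Adding a small positive multiple of a quadratic projective mapping gives another projective mapping. This one is not a sum of squares, because the cone of sums of squares is closed.

## 5. Conclusions

For convex sets, and for sets with interior points whose closed convex hull contains no line, we determined exactly when a quadratic projective mapping exists. On these sets it can always be replaced by one built from affine symmetries, even if the given mapping is not of that form.

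For nonconvex sets without interior points, Theorem 4.1 gives a necessary condition but not a classification. It remains open whether, under the hypotheses of part (a), the set itself must be a finite union of orbits of an affine group.
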